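# Renewables, Storage, and the Death Spiral: Blind vs. Informed Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regulated utility must recover a fixed cost $F$ through volumetric net-metering prices while consumers irreversibly install renewables and storage. The utility is *blind*: it learns of a resource only after some of it is installed. We ask when it can avoid a death spiral that an informed utility would avoid. We assume that demand is linear, that adoption is slow and responds to current prices, and that no candidate resource is profitable at wholesale prices.

Let $r_*$ be the initial Ramsey number, and let $F^*$ be the largest profit that an informed utility can sustain with a fixed tariff. In the limit of slow adoption, a myopic Ramsey rule is shown to break even forever whenever $F^*/F>(1+r_*-\ln r_*)/2$. This holds for every mix of technologies and every order of adoption. The threshold is exact: if the tariff has at least two degrees of freedom, no blind policy guarantees solvency against general price-responsive resources under a smaller threshold. In a suitable three-interval model, renewables and batteries suffice for this converse. We also bound the consumer surplus that decentralized integration can destroy under the rule.

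For renewables alone and $N\ge2$ nonnegative markups, the optimal threshold in the worst case over demand models is $\frac{N-1}{2N}\ln(M/F)$ to leading order, where $M$ is the initial monopoly profit.

## I. Introduction

A utility that recovers fixed costs through the price of energy must charge more than the wholesale price. Under net metering, this markup rewards consumers for installing resources that the wholesale price would not justify. Sales fall, the markup rises, and more resources are installed. The death spiral hypothesis is that this loop can end with no tariff able to cover the fixed cost.

### A. The Death Spiral Hypothesis and Information

Jia and Tong [1] studied one turn of this loop, with resource capacities given. They showed that integration by the utility enlarges the achievable region of consumer surplus (CS) and retail profit (RP), whereas integration by consumers can lower CS at a regulated profit. They asked whether consumers would stay with the centralized model or drift toward a spiral. They also left open what happens when the utility lacks complete information.

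These questions are linked. A time-varying tariff can recover the same cost in many ways, and each way invites different resources. An informed utility puts its markup where it is hard to bypass. A blind utility finds out where that is by provoking installations that cannot be undone. Some spirals are therefore caused by the pricing policy and not by the size of the fixed cost. This paper determines how much margin a blind utility needs to rule them out.

### B. Related work

*1) Dynamics of adoption.* Cai et al. [2] studied the feedback between solar adoption and rates empirically. The closest work to ours is by Sun, Tong, and Feng [3]. They model repeated break-even pricing with irreversible adoption and give conditions for a spiral and for stability. They also observe that myopic Ramsey pricing can be inferior in the long run. Their conditions are stated through the market potential function of a single technology. We allow many technologies, including price-responsive ones, treat their costs as unknown, and optimize over all pricing policies.

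*2) Tariffs and the ownership of resources.* Munoz-Alvarez, Garcia-Franco, and Tong [4] show that an optimal connection charge can make the two integration models equally efficient. Here the connection charge is held fixed. Cost recovery under newer net-metering tariffs is studied in [5], [6]. The efficiency bounds in [7], [8] concern the market power of storage, which is a different source of loss.

*3) Cost sharing and robust pricing.* Whether Ramsey prices deter entry is a classical static question [9]. Logarithmic guarantees are known for Shapley cost sharing [10], [11] and for single-price revenue maximization [12], [13]. Our Lyapunov function is a continuous relative of the Hart–Mas-Colell potential [14] that underlies such cost-sharing bounds. Section IV uses Blackwell's approachability argument in its regret-matching form [15], [16], together with a variant of the usual derivation of the centerpoint theorem from Helly's theorem.

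### C. Summary of results and notations

Define
$$\rho(r)=\tfrac12\,(1+r-\ln r).$$
Under the model of Section II, Theorem 1 bounds the CS lost along any adoption path of a Ramsey rule. Theorem 2 shows that the rule stays solvent when $F^*>F\rho(r_*)$ and adoption is slow enough. Theorem 5 shows that no blind policy improves this threshold once the tariff has two degrees of freedom. Theorems 2 and 5 together are the main result. Theorems 3 and 4 determine the smaller leading constant for renewables alone under nonnegative markups.

We write $z^+=\max\{z,0\}$, $e_i$ for the $i$th coordinate vector, $\mathbf 1$ for the all-ones vector, and $1\{\cdot\}$ for an indicator.

## II. System Model

### A. Dynamic Pricing

A day has $N$ intervals with expected wholesale prices $\bar\lambda$. The retail price is $\bar\lambda+m$, where the *markup* $m$ lies in a closed convex cone $\mathcal K$. The day-ahead hourly pricing of [1] is $\mathcal K=\mathbb R^N$. Nonnegative markups and time-of-use markups are other examples. Wholesale prices are uncorrelated with quantities. Net demand may have either sign, and the utility resells exports at wholesale.

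Following [1], expected demand before adoption is $d-Gm$, where we take $G$ positive definite. Put
$$\|m\|=\sqrt{m^TGm},\qquad D=\max\{u^Td:\ u\in\mathcal K,\ \|u\|=1\}.$$
We assume $D>0$, so the monopoly profit is $M=D^2/4$.

The utility must earn $F\in(0,M)$ in each period. This amount is net of connection charges and of the wholesale earnings of utility-owned resources. The *initial Ramsey number* $r_*\in(0,1)$ is defined by
$$\frac FM=\frac{4r_*}{(1+r_*)^2}.\tag{1}$$
In the notation of [1], $r_*=1-\eta$, where $-\eta$ is the slope of the Pareto front at the regulated profit. The smaller root of $z(D-z)=F$ is $\sqrt{r_*F}$. Hence, for $m\in\mathcal K$,
$$m^Td-\|m\|^2\ge F\quad\Longrightarrow\quad\|m\|^2\ge r_*F.\tag{2}$$

### B. Consumer Resources and Consumer Surplus

A *population* is a finite list of divisible resource types. When fully installed, type $j$ has amortized cost $c_j$ and earns its owners $Q_j(\pi)$ at retail price $\pi$. We require only that $Q_j$ be convex and Lipschitz. Its subgradients are the optimal expected injection schedules. A renewable with mean output $s_j\ge0$ has $Q_j(\pi)=s_j^T\pi$. For a battery, $Q_j$ is the arbitrage value of [1], with any losses, rate limits, and cycling costs.

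Define
$$q_j(m)=Q_j(\bar\lambda+m)-Q_j(\bar\lambda),\qquad \kappa_j=c_j-Q_j(\bar\lambda),\qquad g_j=q_j-\kappa_j.$$
Thus $g_j(m)$ is the gain from installing type $j$. We say that $m$ *attracts* $j$ if $g_j(m)>0$.

We assume throughout that $\kappa_j\ge0$. In other words, centralized integration has already built everything that pays at wholesale prices, and the question is whether consumers go on to bypass it.

Let $x_j\in[0,1]$ be the installed fraction of type $j$. Up to a constant, CS net of investment is
$$\mathsf{cs}_x(m)=-m^Td+\tfrac12\|m\|^2+\sum_jx_jg_j(m).$$

### C. Retail Profit

Indifferent owners choose the schedule that the utility prefers. With $\ell_j(m)=\min\{m^Ty:y\in\partial q_j(m)\}$, the retail profit is
$$\mathsf{rp}_x(m)=m^Td-\|m\|^2-\sum_jx_j\ell_j(m).$$
Convexity, $q_j(0)=0$, and $\kappa_j\ge0$ give
$$\ell_j(m)\ge q_j(m)\ge g_j(m).\tag{3}$$

### D. Adoption

Initially $x^0=0$. In period $t$ the utility posts $m_t$ and earns $\mathsf{rp}_{x^t}(m_t)$. The state then moves to some $x^{t+1}\ge x^t$, where only types attracted by $m_t$ may grow.

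Let $\sigma_j$ be the Lipschitz constant of $q_j$ for $\|\cdot\|$, and let $S=\sum_j\sigma_j$. Adoption is *$\epsilon$-slow* if
$$\epsilon_t:=\sum_j\sigma_j(x_j^{t+1}-x_j^t)\le\epsilon\quad\text{for all }t.$$
Our guarantees assume nothing else about who adopts or when.

The converses use a *priority process*. Fix an order of the types and an integer $n_0\ge\max_j\sigma_j/\epsilon$. In each period, the first attracted type that is not fully installed grows by $1/n_0$. If there is no such type, the period is *idle*. All but finitely many periods are idle.

## III. A Stackelberg Benchmark and the Ramsey Rule

### A. Informed and blind pricing

An informed leader that commits to $m$ anticipates the profit
$$\Pi(m)=m^Td-\|m\|^2-\sum_{j:\,g_j(m)>0}\ell_j(m).$$
By (3), it earns at least $\Pi(m)$ in every period. Our benchmark is
$$F^*=\sup_{m\in\mathcal K}\Pi(m).$$

A *blind policy* may use $d,G,\mathcal K,F,\epsilon$ and the whole history of installations, including a full description of each type with $x_j>0$. It does not observe the other types. It is *solvent* if it earns at least $F$ in every period. It *collapses* if it earns less than $F$ in all but finitely many periods.

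When $\mathcal K$ is a ray, blindness costs nothing. Suppose $\Pi(v)\ge F$, and let the utility post the smallest markup earning at least $F$. A markup below $v$ attracts only types that $v$ attracts. By induction, $v$ always earns at least $F$, and the posted markup never exceeds it.

With two prices the situation changes. Take $\mathcal K=\mathbb R^2$, $G=I$, $F=1$, $d=(10,1.8)$, and one renewable with $s=(10,0)$ and $\kappa=0.9$. The markup $(0.09,0.9)$ attracts nobody and earns more than $1.7$.

Now let the utility maximize CS subject to breaking even, and put $z=10(1-x)$. A break-even tariff exists only while $z^2\ge0.76$. Throughout that range the chosen markup has $m_1\ge z/(z^2+3.24)>0.09$. The renewable therefore remains attractive until no tariff covers $F$.

### B. The Ramsey rule

Let $H$ be an estimate of $G$, scaled so that $H\preceq G\preceq\chi H$. The main case is $H=G$ and $\chi=1$. For $r>0$, let $m(x,r)$ be the unique maximizer in
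$$\Phi(x,r)=\max_{m\in\mathcal K}\Big\{-\mathsf{cs}_x(m)-\frac{m^THm}{2r}\Big\},\tag{4}$$
and put $p(x,r)=m(x,r)^THm(x,r)/r$.

By optimality of $m=m(x,r)$, there are schedules $y_j\in\partial q_j(m)$ whose net demand $n=d-Gm-\sum_jx_jy_j$ makes $n-Hm/r$ normal to $\mathcal K$ at $m$. For $\mathcal K=\mathbb R^N$, this is the inverse elasticity formula
$$m=rH^{-1}n.\tag{5}$$
A normal to a cone at $m$ is orthogonal to $m$, so
$$\mathsf{rp}_x(m)\ge m^Tn=p(x,r),$$
with equality when schedules are unique.

The function $p$ is continuous in $r$. It tends to $0$ as $r\to0$, because $p$ is at most a constant times $\|m\|$, while $\|m\|^2\le\chi rp$.

**The rule.** In period $t$, start from $r_{t-1}$, or from $0^+$ if $t=0$. Raise $r$ if $p(x^t,r)<F$, and lower it if $p(x^t,r)>F$. Stop at the first $r_t$ with $p(x^t,r_t)=F$, and post $m_t=m(x^t,r_t)$. The rule *fails* if $r$ reaches $1$.

For renewables and $H=G$, this is the CS-maximizing break-even price of [1], [3], and failure means that no tariff earns more than $F$. With storage it can differ from the Stackelberg price of [1], since (5) uses the metered net demand and does not try to steer the batteries.

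### C. Analysis of the Ramsey rule

**Theorem 1 (Cost of Decentralization).** *For every population and every $\epsilon$-slow adoption path, as long as the rule has not failed,*
$$\mathsf{cs}_{0}(m_0)-\mathsf{cs}_{x^t}(m_t)\le\frac F2\ln\frac{r_t}{r_0}+\frac{\epsilon S}2.$$

*Proof:* Consider
$$U(x,r)=\Phi(x,r)-\frac F2\ln r.$$
The maximizer in (4) is unique, so the envelope theorem gives
$$\frac{\partial U}{\partial r}=\frac{p(x,r)-F}{2r}.$$
The rule raises $r$ only where this derivative is negative and lowers it only where it is positive. Rate adjustment therefore never increases $U$.

Next consider adoption in period $t$. The objective in (4) at $(x^t,r_t)$ is strongly concave with modulus one in $\|\cdot\|$. Its value at any $m\in\mathcal K$ is thus at most
$$\Phi(x^t,r_t)-\tfrac12\|m-m_t\|^2.$$
Adoption adds $-\sum_j(x_j^{t+1}-x_j^t)g_j(m)$ to that objective. Every growing type has $g_j(m_t)>0$, so the addition is at most $\epsilon_t\|m-m_t\|$. Maximizing over $m$ gives
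$$U(x^{t+1},r_t)\le U(x^t,r_t)+\epsilon_t^2/2.$$
Since $\sum_t\epsilon_t\le S$, the increases of $U$ over the entire run total at most $\epsilon S/2$.

Finally, $p=F$ at each posted tariff, so
$$U(x^t,r_t)=-\mathsf{cs}_{x^t}(m_t)-\frac F2-\frac F2\ln r_t.$$
Comparing periods $0$ and $t$ proves the theorem. ∎

Because $\kappa_j\ge0$, a utility owning the candidate resources would gain nothing by building them. For $H=G$, period $0$ is therefore the centralized outcome, and Theorem 1 bounds the CS gap between the two integration models.

The bound is sharp already for $N=G=F=1$. Let small renewables adopt in turn, each at almost zero gain. At markup $\mu$ we have $r=\mu^2$ and $d-\sum_jx_js_j=\mu+1/\mu$. The excess investment $\sum_jx_j\kappa_j$ tends to $\int\mu(\mu^{-2}-1)\,d\mu$, and the deadweight loss grows by $\int\mu\,d\mu$. Their sum is $\frac12\ln(r_t/r_0)$.

**Theorem 2 (No Death Spiral).** *If*
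$$F^*>F\Big(\rho(r_*)+\tfrac12\ln\chi\Big)+\frac{\epsilon S}{2},$$
*then the Ramsey rule is solvent on every $\epsilon$-slow adoption path.*

*Proof:* We compare $U$ at the start with $U$ at a failure.

Put $\underline r=r_*/\chi$. If $p(0,r)=F$, then (2) gives $r_*F\le\|m(0,r)\|^2\le\chi rF$. The initial ascent of $r$ therefore reaches $\underline r$. Since $H/\underline r\succeq G/r_*$, equation (1) yields
$$\Phi(0,\underline r)\le\max_{z\ge0}\Big\{Dz-\frac{1+r_*}{2r_*}z^2\Big\}=\frac{F(1+r_*)}2.$$
Hence $U(0,\underline r)\le F\big(\rho(r_*)+\frac12\ln\chi\big)$.

For every state $x$ and every $m\in\mathcal K$, (3) gives
$$\Pi(m)\le m^Td-\|m\|^2-\sum_jg_j(m)^+\le-\mathsf{cs}_x(m)-\tfrac12\|m\|^2\le\Phi(x,1).$$
Thus $U(x,1)\ge F^*$ in every state. To fail, the rule would have to raise $U$ by more than $\epsilon S/2$, which the proof of Theorem 1 excludes. ∎

The threshold $\rho(r_*)$ depends on neither the number of intervals nor the technologies. For example, $\rho(0.25)\approx1.32$ and $\rho(0.1)\approx1.70$. For large $M/F$,
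$$\rho(r_*)=\tfrac12\ln(M/F)+O(1).$$

Two consequences are worth noting. First, take $\mathcal K=\mathbb R^N$ and let $H$ be a multiple of the identity. Then (5) makes the markup proportional to the net load metered at that markup. This condition involves no estimate of $G$, and it raises the threshold by only half the logarithm of the condition number of $G$.

Second, the assumption $\kappa_j\ge0$ enters the proofs above only through (3). Without it, Theorem 1 is unchanged, and Theorem 2 holds with $F^*$ replaced by $F^*-\sum_j(-\kappa_j)^+$.

## IV. Renewable Integration

In this section $N\ge2$, $\mathcal K=\mathbb R_+^N$, and every type is a renewable, so that $q_j(m)=s_j^Tm$ with $s_j\ge0$. Put $\beta=1-1/N$.

### A. General characteristics and intuitions

An installation counts against a blind utility only if the informed tariff would have prevented it. When every candidate tariff attracts something, Helly's theorem says that $N$ types already account for the obstruction. The informed tariff must accept one of them. A policy that balances its exposure should therefore avoid regret on a fraction $1/N$ of its losses. We show that this saving can be achieved and, to leading order, cannot be improved.

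### B. Analysis of a balancing policy

**Lemma 1.** *Let $v$ be a random vector taking finitely many values in $\mathbb R_+^N$, and let $V=V(v)>2$. The convex hull $\mathcal C$ of the points $v/(V-1)$ contains a point $m$ such that, for all $s\ge0$,*
$$s^Tm\;\mathbb P(s^Tv<s^Tm)\le\beta\,\mathbb E\frac{s^Tv}{V-2}.\tag{6}$$

*Proof:* On $[0,\infty)$, the function $c\mapsto c\,\mathbb P(s^Tv<c)$ is nondecreasing, left-continuous, unbounded, and zero at $0$. On $\mathcal C$, inequality (6) is therefore equivalent to $s^Tm\le b(s)$ for some finite $b(s)\ge0$.

Suppose that no point of $\mathcal C$ lies in all these half-spaces. By compactness and Helly's theorem in $\mathbb R^N$, some $N+1$ of the sets have empty intersection. All the half-spaces contain $0$, so one of these sets is $\mathcal C$. Thus there are $s_1,\dots,s_N\ge0$ with $\max_i(s_i^Tm-b(s_i))>0$ on $\mathcal C$.

By the minimax theorem and compactness, there are weights $\nu_i\ge0$, not all zero, and numbers $b_i>b(s_i)$ such that
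$$\sum_i\nu_i(s_i^Tm-b_i)\ge0\quad\text{on }\mathcal C.$$
Scale the weights so that $\sum_i\nu_ib_i=1$. Taking $m=v/(V-1)$ shows that the random variables
$$z_i=\frac{\nu_i(s_i^Tv-b_i)^+}{V-2}$$
satisfy $\sum_iz_i\ge1$. Set $\omega_i=\mathbb E[z_i/\sum_kz_k]$. Then
$$\sum_i\omega_i=1,\qquad \nu_i\,\mathbb E\frac{s_i^Tv}{V-2}\ge\omega_i,\qquad\mathbb P(s_i^Tv<b_i)\le1-\omega_i.$$

If $\nu_i>0$, then $b_i>b(s_i)$ gives $\nu_ib_i(1-\omega_i)>\beta\omega_i$, and in particular $\omega_i<1$. If $\nu_i=0$, then $\omega_i=0$. Summing and applying Jensen's inequality gives the contradiction
$$1>\beta\sum_{i=1}^N\frac{\omega_i}{1-\omega_i}\ge\beta\frac N{N-1}=1.\qquad∎$$

**Theorem 3 (Renewables: Achievability).** *Let $Z\ge6$ satisfy*
$$Z\ge6+\frac\beta2\ln\frac{8ZM}{F}.$$
*There are a deterministic blind policy and an $\epsilon_0>0$, depending only on $d,G,F,Z$, such that the policy is solvent for every renewable population with $F^*>ZF$ and every $\epsilon_0$-slow adoption path. For large $M/F$ one can take $Z=\frac\beta2\ln(M/F)+O(\ln\ln(M/F))$.*

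*Proof:* Choose units so that $F=1$.

*Step 1: a finite set of candidates.* Take $m$ with $\Pi(m)>Z$. Scaling $m$ down attracts no new type, so for $\theta\in[0,1]$,
$$\Pi(\theta m)\ge\theta\,\Pi(m)+\theta(1-\theta)\|m\|^2.$$
If $\|m\|^2>Z$, choose $\theta=Z/\|m\|^2$. In either case we obtain a markup with $\Pi\ge Z$ and squared norm at most $Z$.

Round this markup down, coordinatewise, to a fine grid. Rounding down cannot increase $\sum_{j:\,s_j^Tm>\kappa_j}s_j^Tm$, and the other terms of $\Pi$ are uniformly continuous on bounded sets. Let $\mathcal V$ be the set of nonnegative grid points with $\|v\|^2\le2Z$. For a mesh depending only on $d,G,Z$, this finite set contains a point $v^*$ with $\Pi(v^*)\ge Z-1$.

*Step 2: the policy.* Let
$$V_t(v)=v^T\Big(d-\sum_jx_j^ts_j\Big),$$
which is nonincreasing in $t$. Call $v\in\mathcal V$ *active* in period $t$ if $V_t(v)-\|v\|^2\ge4$. For active $v$, define
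$$f_t(v)=\sum_j(x_j^{t+1}-x_j^t)\,s_j^Tv\,\Big[1\{s_j^Tv<s_j^Tm_t\}-\frac{\beta}{V_t(v)-2}\Big].$$
For inactive $v$, set $f_t(v)=0$. Let $R_t(v)=\sum_{\tau<t}f_\tau(v)$.

In period $t$, give the active points probabilities proportional to $R_t(v)^+$, or equal probabilities if these weights all vanish. Post a markup $m_t$ supplied by Lemma 1 with $V=V_t$. If no point is active, post $0$.

For active $v$, the markup $v/(V_t-1)$ earns
$$\frac{V_t}{V_t-1}-\frac{\|v\|^2}{(V_t-1)^2}\ge1.$$
Profit is concave for renewables. The policy therefore earns at least $1$ as long as some point is active.

*Step 3: the regrets stay small.* Lemma 1 gives $\sum_vR_t(v)^+f_t(v)\le0$. Since $((R+f)^+)^2\le(R^++f)^2$, induction gives
$$\sum_v\big(R_t(v)^+\big)^2\le\sum_v\sum_{\tau<t}f_\tau(v)^2.\tag{7}$$
Moreover,
$$|f_\tau(v)|\le V_\tau(v)-V_{\tau+1}(v)\le\epsilon_0\sqrt{2Z}.$$
Choose $\epsilon_0$ so that $\epsilon_0\sqrt{2Z}\le1$ and $2|\mathcal V|DZ\epsilon_0\le1$.

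After a period in which $v$ is active, we have $V_{\tau+1}(v)\ge3$. The total decrease of $V_\tau(v)$ over such periods is thus at most $D\sqrt{2Z}$. The right side of (7) is then at most $1$, and so $R_t(v)\le1$.

*Step 4: $v^*$ stays active.* It is active initially, since $\Pi(v^*)\ge5$. Suppose it is active in all periods before $t$, and write $V_\tau=V_\tau(v^*)$.

If type $j$ grows in period $\tau$ but is not attracted by $v^*$, then $s_j^Tv^*\le\kappa_j<s_j^Tm_\tau$. Consequently,
$$\begin{aligned}
\Pi(v^*)-\big(V_t-\|v^*\|^2\big)&\le\sum_{j:\,g_j(v^*)\le0}x_j^t\,s_j^Tv^*\\
&\le R_t(v^*)+\beta\sum_{\tau<t}\frac{V_\tau-V_{\tau+1}}{V_\tau-2}\\
&\le1+\beta\ln\frac{V_0-2}{V_t-2}\ \le\ 1+\frac\beta2\ln(8ZM).
\end{aligned}$$
The last step uses $V_t\ge3$ and $V_0\le D\sqrt{2Z}$. The hypothesis on $Z$ now gives $V_t-\|v^*\|^2\ge4$. ∎

This policy establishes the threshold but is not a practical tariff, since its grid is exponentially large in $N$.

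### C. Analysis of arbitrary blind policies

**Theorem 4 (Renewables: Converse).** *Fix $N\ge2$. There are demand models with $M/F$ arbitrarily large, each having $N$ renewable populations with*
$$F^*/F\ge\frac\beta2\ln(M/F)-O(\ln\ln(M/F)),$$
*for which the following holds. For every $\epsilon>0$, under a priority process, every deterministic blind policy collapses in one of these populations. Every randomized blind policy collapses in one of them with probability at least $1/N$.*

*Proof:* Let $L\ge2$ be an integer. Set $\delta=1/L$, $T=NL^2$, $\kappa=\delta/N$, $G=I$, and $F=1+3\delta$.

For each interval $i$, introduce a *chain* of $L^2$ types, each with excess cost $\kappa$ and with outputs
$$s_{ik}=\kappa(\tau_ke_i+\mathbf 1),\qquad\tau_k=T(1+\delta)^{L^2-k},\qquad k=1,\dots,L^2.$$
Let $d=\sum_{i,k}s_{ik}$. Then $d_i=L^2\big((1+\delta)^{L^2}-1\big)+L$, so $\ln(M/F)=2L+O(\ln L)$.

Introduce also a *late type* for each $i$, with output $d_ie_i$ and excess cost $d_i/T$. It is attracted exactly when $m_i>1/T$, in which case all of chain $i$ is attracted. Late types have the lowest priority. Late type $i$ is therefore invisible until chain $i$ is fully installed.

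Population $i^*$ contains every chain and every late type except late type $i^*$. In it, the markup $e_{i^*}$ attracts only chain $i^*$. Hence
$$F^*\ge(N-1)L^2\kappa-1=\beta L-1,$$
which gives the stated bound on $F^*/F$.

Run a deterministic policy against the population containing all $N$ late types. Let $i^*$ index a chain that is never completed, or the last one completed if all are. In population $i^*$, the history is the same until chain $i^*$ is completed. So in that population, whenever chain $i^*$ is complete, all chains are.

Consider an idle period in population $i^*$, and put $d^x=d-\sum_jx_js_j$. We bound $m_id_i^x$ for each $i$.

- If $m_i>1/T$, then $d_i^x\le0$. For $i\ne i^*$ this holds because late type $i$ is fully installed. For $i=i^*$ it holds because all chains are.
- If $m_i\le1/T$, let $k_0$ be the first incomplete type of chain $i$. It is not attracted, so $\tau_{k_0}m_i\le1$. Therefore
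$$m_id_i^x\le m_i\kappa\sum_{k\ge k_0}\tau_k+m_i\kappa T\le\frac{1+\delta}N+\frac\delta N.$$
If the chain is complete, the sum is absent and the same bound holds.

Every idle period thus earns at most $1+2\delta<F$, and the policy collapses. For a randomized policy, apply this argument to each realization of its random seed and average over the $N$ populations. ∎

## V. Storage Integration

We return to general price-responsive resources and general cones $\mathcal K$.

### A. General characteristics and intuitions

The revenue lost to a renewable is exactly its owner's gain from the markup. For storage the two can differ greatly. A markup that closes a wholesale spread makes a battery stop charging, and the utility then earns nothing on that load. An installed package of renewables and storage can therefore ruin a tariff under which nobody would have bought it.

We use two such packages and two candidate tariffs. Each tariff deters one package and tolerates the other, and every nonzero markup attracts at least one package. A third resource determines which tariff is viable. It stays hidden until one of the packages has been fully installed.

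### B. Analysis of arbitrary blind policies

**Theorem 5 (Exact Optimality of the Ramsey Rule).** *Let $0<F<M$ and $Z<F\rho(r_*)$.*

1. *For every demand model with monopoly profit $M$ in which $\mathcal K$ contains two linearly independent vectors, there are two populations of three types, each with $F^*>Z$, for which the following holds. For every $\epsilon>0$, under a priority process, every deterministic blind policy collapses in one of them. Every randomized blind policy collapses in one of them with probability at least $1/2$.*
2. *For a suitable demand model with $N=3$, $\mathcal K=\mathbb R_+^3$, and the same $M$, these types can be built from renewables and batteries.*

*Proof:* By continuity, the inequality $Z<F\rho(r_*)$ persists when $F$ is replaced by a slightly smaller $F'$, with $r_*$ recomputed from (1). Choose units so that $F'=1<F$. Let $\mu\in(0,1)$ solve $\mu+1/\mu=D$. Then $\rho(\mu^2)>Z$. Fix $\delta>0$ with $\rho(\mu^2)-2\delta>Z$.

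*Step 1: the populations.* Define a nonnegative convex function $\psi$ by $\psi(0)=0$ and
$$\psi'(z)=\begin{cases}0,&z\le\mu,\\ D-z-1/z,&\mu\le z\le1,\\ D-2,&z\ge1.\end{cases}$$
Put $a=\psi(1)$. Checking the three ranges, and then integrating, gives
$$z\big(D-z-\psi'(z)\big)\le1\quad(z\ge0),\qquad D-1-a=\rho(\mu^2).\tag{8}$$

Choose linearly independent $u_1,u_2\in\mathcal K$ with $\|u_i\|=1$ and $u_i^Td\ge D-\delta$. They exist because a maximizer defining $D$ can be perturbed within $\mathcal K$. Below, $\{i,k\}=\{1,2\}$. Choose vectors $w_i$ with $w_i^Tu_i=1$ and $w_i^Tu_k=0$.

Let $\Delta_i(m)$ be the distance in $\|\cdot\|$ from $m$ to the ray $\mathbb R_+u_i$. Choose finite, convex, positively homogeneous functions $h_i$ such that, for some $\alpha>0$,
$$h_i(u_i)=0,\qquad h_i(u_k)\le\delta,\qquad h_i\ge\alpha\Delta_i\ \text{ on }\mathcal K.\tag{9}$$
For instance, $h_i=\delta\Delta_i$ works.

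Both populations contain types $1$ and $2$, given by
$$q_i(m)=a(w_k-w_i)^Tm+\psi(w_i^Tm)+h_i(m).\tag{10}$$
The function $\ell_i$ is obtained from (10) by replacing $\psi(z)$ with $z\psi'(z)$, so it is Lipschitz. Let $B$ be a common Lipschitz constant of $m^Td$, $q_1$, $q_2$, $\ell_1$, and $\ell_2$.

Population $i$ has a third type of lowest priority, with $q_3=(4B/\alpha)h_i$. All excess costs $\kappa_j$ are zero.

*Step 2: the informed profit.* In population $i$ we have $q_i(u_i)=q_3(u_i)=0$, so $u_i$ attracts only type $k$. Also $\ell_k(u_i)\le a+\delta$. By (8),
$$F^*\ge(D-\delta)-1-(a+\delta)=\rho(\mu^2)-2\delta>Z.$$

*Step 3: the populations look alike.* For nonzero $m\in\mathcal K$,
$$q_1(m)+q_2(m)\ge h_1(m)+h_2(m)>0.$$
Thus every nonzero markup attracts type $1$ or type $2$, while $m=0$ attracts nothing. Type $3$ cannot appear until one of the other two is fully installed. Until then, a deterministic policy generates the same history in both populations.

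If neither type is ever completed, the policy posts $0$ in every idle period and collapses. Otherwise, let type $i$ be the first one completed, and consider population $i$.

*Step 4: every later idle period has a deficit.* Let $m$ be the markup of such a period. Let $zu_i$ be its projection onto $\mathbb R_+u_i$, and put $\Delta=\Delta_i(m)$. Then $\|m\|\ge z$.

If $\Delta>0$, type $3$ is attracted and hence fully installed. Whether or not $\Delta>0$, we have $x_3\ell_3(m)\ge4B\Delta$. Also,
$$\ell_i(zu_i)=-az+z\psi'(z),\qquad\ell_k(zu_i)=q_k(zu_i)\ge az.$$
Using $x_i=1$ and comparing $m$ with $zu_i$, we obtain
$$\begin{aligned}
\mathsf{rp}_x(m)&\le Dz-z^2-\ell_i(zu_i)-x_k\ell_k(zu_i)+3B\Delta-4B\Delta\\
&\le z\big(D-z-\psi'(z)\big)+(1-x_k)az-B\Delta.
\end{aligned}$$
If $x_k<1$, then type $k$ is not attracted, so $0\ge q_k(m)\ge az-B\Delta$. The last two terms therefore have a nonpositive sum, as they also do if $x_k=1$. By (8), $\mathsf{rp}_x(m)\le1<F$.

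This proves part 1 for deterministic policies. Fixing the seed and averaging over the two populations proves it for randomized ones.

*Step 5: renewables and batteries.* Take $\mathcal K=\mathbb R_+^3$ and
$$G=\begin{pmatrix}1&\gamma&0\\ \gamma&1&0\\0&0&1\end{pmatrix},\qquad d=D\sqrt{\frac{1+\gamma}2}\,(1,1,0).$$
This model has the prescribed value of $D$. For $\gamma<1$ close to $1$, we may choose
$$u_i=e_i,\qquad w_i=e_i-e_3,\qquad h_i(m)=\delta m_k+(D-2)m_3.$$
Condition (9) holds because $\Delta_i(m)\le m_k+m_3$ on $\mathcal K$. Type $3$ is now a renewable.

Since $\psi(z)=\int_\mu^1(z-\theta)^+(\theta^{-2}-1)\,d\theta$, equation (10) becomes
$$q_i(m)=(D-2-a)m_i+(a+\delta)m_k+\int_\mu^1\big[(\theta+m_3-m_i)^+-\theta\big](\theta^{-2}-1)\,d\theta.$$
The linear part is a renewable, because $D-2-a=\rho(\mu^2)-1\ge0$.

The bracket is the function $q$ of a unit lossless battery that charges in interval $i$ and discharges in interval $3$, with cycling cost $\bar\lambda_3-\bar\lambda_i-\theta$. These costs are nonnegative if we take $\bar\lambda_3\ge\bar\lambda_i+1$ for $i=1,2$. Types $1$ and $2$ are therefore renewables packaged with banks of batteries having a range of cycling costs. ∎

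Theorems 2 and 5 identify $\rho(r_*)$ as the exact threshold for guaranteed solvency in the limit of slow adoption. The converse covers policies that experiment, remember the whole history, anticipate battery dispatch, and run temporary deficits. None of these abilities improves on the myopic rule in the worst case.

The results also separate the two kinds of resource. With three nonnegative markups, the worst-case threshold grows as $\frac13\ln(M/F)$ for renewables alone and as $\frac12\ln(M/F)$ once batteries are available.

## VI. Conclusion

We have studied the death spiral as a problem of pricing against unknown, irreversible investment. With a single nonnegative markup, a myopic utility survives whenever an informed fixed tariff would. With two or more degrees of freedom, a blind utility can bring about a spiral that was avoidable. Under slow adoption, the margin needed to exclude this is exactly $\rho(r_*)$, and the inverse elasticity rule attains it.

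These conclusions assume linear base demand, symmetric net metering with unrestricted exports, and consumers who respond to current prices. The converses use a worst-case order of adoption and do not say how likely a spiral is in a particular market. Forward-looking consumers and export prices below the retail rate require separate analysis.
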